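# Additional Sampling under Heavy-Tailed Noise: the Critical Moment 3/2 for Strongly Convex Losses and Linear Sample Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral stochastic gradient method LSNM-BB-G accepts a trial point only if it passes a decrease test on an independent additional sample, and it enlarges both samples after each rejection. Its convergence theory assumes bounded gradient noise. We determine how heavy the tails of the noise may be. We consider uniformly smooth and strongly convex losses with integrable gradients and no common minimizer. We assume the usual bound on the decrease parameter, tolerances of order $o(1/k)$, and sample sizes that grow by one at each rejection.

For every spectral rule and all cycle lengths, the iterates converge almost surely if the gradient at the solution has a finite moment of some order above $3/2$. They are almost surely unbounded if a moment of some order below $3/2$ is infinite. Without the additional sample, the threshold is $2$. For regularly varying tails, convergence holds if and only if the smaller of two independent gradient norms has a finite third moment. We also find the exact almost sure convergence exponent, and we extend the results to polynomial sample growth and several additional samples.

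**Keywords:** Stochastic gradient method, Barzilai-Borwein rules, additional sampling, heavy-tailed noise, complete convergence

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)],\tag{1}$$

where the losses $F(\cdot,\xi)$ are smooth and strongly convex. Let $x_*$ be the solution and let $w=\nabla F(x_*,\xi)$ be the gradient noise at $x_*$. Its moment index is

$$\tau=\sup\{p:\ \mathbb E\|w\|^p<\infty\}\in[1,\infty].$$

The LSNM-BB-G method of Krklec Jerinkić, Ruggiero and Trombini [1] performs cycles of line-search steps of Barzilai-Borwein (BB) type [2] on one mini-batch. Each trial point is tested on an independent additional sample. A rejection ends the cycle and enlarges both samples, by one element each in the implementation of [1]. Almost sure convergence to $x_*$ is proved in [1, Theorem 4] when the noise and the iterates are bounded.

In [1], and in the finite sum methods [3, 4, 5], the additional sample serves to control the sample size and to decouple the decrease condition from the step. We ask whether it also protects the method against outliers, and by how much.

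A rough calculation suggests the answer. A mini-batch of size $n$ is spoiled by an outlier of size $n$, which has probability about $n\,\mathbb P(\|w\|>n)$. The sum over $n$ is finite exactly when the variance is finite. The spoiled step is accepted, however, only if the additional sample contains a matching outlier. This squares the probability, and $\sum n^2\,\mathbb P(\|w\|>n)^2$ has critical index $3/2$.

Two features of the method make the proof harder than this calculation. A spoiled mini-batch may be reused for arbitrarily many steps. Also, the sample size grows only at rejections, so many mini-batches of the same size may be drawn. We show that only boundedly many steps of a spoiled cycle matter, and that rejections are frequent unless $w=0$ almost surely.

Under Assumptions 1 and 2 below, with unit increments, we obtain

$$\limsup_{k\to\infty}\frac{\log\|x_k-x_*\|}{\log k}=\max\Big\{\frac{3}{2\tau}-1,\ -\frac12\Big\}\qquad\text{a.s.}$$

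More generally, suppose that the sizes after $j$ rejections grow like $j^a$ and that $r$ independent additional samples must all pass the test. Then $3/2$ is replaced by

$$\tau_c=1+\frac1{a(r+1)},$$

with the error measured against the sample size. In this sense, one additional sample has the same effect as squaring the sample size schedule.

The probabilistic models for these results are the theorems of Hsu and Robbins [6], Erdős [7], and Baum and Katz [8] on independently redrawn sample means. They correspond to $r=0$. Growth conditions for redrawn samples in optimization appear in [9].

Stochastic gradient methods with decreasing steps tolerate infinite variance [10, 11], and growing mini-batches under infinite variance are studied in [12]. Our threshold concerns steps that stay bounded away from zero. Other methods resist outliers by changing the gradient estimate, for instance by clipping [13] or by taking a medoid [14].

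The closest earlier work on acceptance tests is that of Scheinberg and Xie [15]. They use function estimates to screen corrupted gradients and prove high-probability complexity bounds, assuming at least two moments for the function errors. Independent validation is also a classical way to raise the confidence of a final output [16]. To our knowledge, neither the threshold $3/2$ nor the exact exponent has appeared before.

Section 2 describes the method and the assumptions. Section 3 analyzes one cycle and the growth of the sample size. Section 4 contains the main results, Section 5 gives an example, and Section 6 concludes.

**Notation.** A sample $S$ of size $n$ consists of $n$ independent copies $\xi_i$ of $\xi$, and $f_S=\frac1n\sum_i F(\cdot,\xi_i)$. The norm is Euclidean, $\mathcal B(x,R)$ is a closed ball, and "a.s." means almost surely. The letter $C$ denotes positive constants that may change from line to line. We write $G(t)=\mathbb P(\|w\|>t)$.

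## 2 The method and the assumptions

We call the current number $j$ of sample size increases the *level*. At level $j$ the mini-batch has size $n_j$ and each additional sample has size $\tilde n_j$. The mini-batch size at iteration $k$ is denoted by $N_k$.

**Algorithm 1.** Given $x_0$, $\eta,\beta\in(0,1)$, $c,C_{max}>0$, $0<\gamma_{min}\le\gamma_{max}$, tolerances $\zeta_k\ge0$ and an integer $r\ge1$, set $k=j=0$.

1. Start a cycle: draw a mini-batch $\mathcal N$ of size $n_j$ and choose a finite cycle length $m\ge1$.
2. Set $g_k=\nabla f_{\mathcal N}(x_k)$ and choose $\gamma_k\in[\gamma_{min},\gamma_{max}]$. Find the largest $\alpha_k\in\{\gamma_k,\beta\gamma_k,\beta^2\gamma_k,\dots\}$ such that $\bar x_k=x_k-\alpha_kg_k$ satisfies
$$f_{\mathcal N}(\bar x_k)\le f_{\mathcal N}(x_k)-\eta\alpha_k\|g_k\|^2+\zeta_k.\tag{2}$$
3. Draw $r$ additional samples of size $\tilde n_j$. A sample $S$ *passes* if
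$$f_S(\bar x_k)\le f_S(x_k)-c\|\nabla f_S(x_k)\|^2+C_{max}\zeta_k.\tag{3}$$
4. If all of them pass, set $x_{k+1}=\bar x_k$ and increase $k$. Go to Step 1 if the cycle has made $m$ iterations, and to Step 2 otherwise. If some sample fails, set $x_{k+1}=x_k$, increase $k$ and $j$, and go to Step 1.

Every new sample is independent of the past. The choices of $\gamma_k$ and $m$ may depend measurably on everything observed so far, so all safeguarded BB rules are covered. For $r=1$ and $c=c_{min}$ this is LSNM-BB-G.

For comparison we also allow $r=0$. In that case every trial point is accepted, the level increases at the end of every cycle, and we put $\tilde n_j=n_j$.

**Assumption 1.** *Each $F(\cdot,\xi)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The variables $F(x,\xi)$ and $\nabla F(x,\xi)$ are integrable for every $x$, and $\mathbb P(w\ne0)>0$.*

Inequality (2) holds for every step length up to $2(1-\eta)/L$. Hence

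$$\alpha_{min}:=\min\{\gamma_{min},\,2\beta(1-\eta)/L\}\le\alpha_k\le\gamma_{max}.$$

**Assumption 2.** *We have $c<\eta\alpha_{min}$. For some $a\ge1$ and $\kappa>0$, we have $n_j/j^a\to\kappa$, $\tilde n_j/n_j\to1$ and $k^a\zeta_k\to0$.*

**Remark 1.** For $\gamma_{min}\le1$, the bound on $c$ follows from the one in [1, Lemma 4]. The choices $n_j=5+j$, $\tilde n_j=1+j$ and $\zeta_k=0.99^k$ of [1] satisfy the other conditions with $a=1$. We do not assume bounded iterates. We do require strong convexity of each loss, whereas [1, Theorem 4] requires it only of $f$.

In the proofs we take $x_*=0$. We also take $F(0,\xi)=0$, since subtracting $F(0,\xi)$ changes no step. Put

$$w_S=\nabla f_S(0),\qquad e_S(x)=\nabla f_S(x)-\nabla f(x)-w_S,\qquad \bar z_j=\max\{1,C_{max}\}\sup_{k\ge j}\zeta_k .$$

An iteration at level $j$ has index $k\ge j$, and $\bar z_j=o(1/n_j)$.

We say that $S$ *certifies* a step from $x$ to $y$ with slack $z$ if

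$$f_S(y)\le f_S(x)-c\|\nabla f_S(x)\|^2+z.$$

At level $j$, an accepted step is certified with slack $\bar z_j$ by the mini-batch and by all additional samples. Let $\lambda=2c\mu$ and $\theta=1-\lambda/2$. Assumption 2 gives $\lambda\in(0,1)$. Since $\|\nabla f_S\|^2\ge2\mu(f_S-\min f_S)$ and $\min f_S\le0$, a certified step satisfies

$$f_S(y)-\min f_S\le(1-\lambda)(f_S(x)-\min f_S)+z,\qquad f_S(y)\le(1-\lambda)f_S(x)+z.\tag{4}$$

## 3 Analysis of one cycle and growth of the sample size

The first lemma shows that the heavy tails enter only through $w_S$.

**Lemma 1.** *Let Assumption 1 hold. For each $\delta>0$ there is $C$ such that, for every $R>0$ and every sample $S$ of size $n$,*

$$\mathbb P\Big(\sup_{\|x\|\le R}\|e_S(x)\|>\delta R\Big)\le Ce^{-n/C}.$$

*Proof.* The function $e_S$ is an average of independent centered $2L$-Lipschitz functions that vanish at $0$. Cover $\mathcal B(0,R)$ by a $\delta R/(4L)$-net, whose cardinality can be chosen independent of $R$. Apply Hoeffding's inequality to each coordinate at each point of the net. □

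We call $S$ *$(v,\delta)$-accurate* if $\|\nabla f_S-\nabla f\|\le\delta\sqrt{\mu v}$ on the set $\{f\le2v\}$. This set is convex and lies in $\mathcal B(0,2\sqrt{v/\mu})$, so accuracy implies $|f_S-f|\le2\delta v$ there.

Let $q_j(t)$ be the larger of the values of $\mathbb P(\|w_S\|>t)$ for the sizes $n_j$ and $\tilde n_j$. By Lemma 1, a sample of either size satisfies

$$\mathbb P(S\text{ is not }(v,\delta)\text{-accurate})\le q_j(\delta\sqrt{\mu v}/2)+Ce^{-j/C},\tag{5}$$

with $C$ independent of $v$. The next lemma says that one accurate sample makes a step safe.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\delta\le\lambda/10$ and $f(x)\le v$. If a $(v,\delta)$-accurate sample certifies a step from $x$ to $y$ with slack at most $\delta v$, then*

$$f(y)\le(1-\lambda)f(x)+5\delta v\le\theta v.$$

*Proof.* By (4), $f_S(y)\le(1-\lambda)f(x)+3\delta v\le v$. On $\{f=2v\}$ we have $f_S\ge(2-2\delta)v>v$. Since $f_S$ is convex and $f_S(0)=0$, it follows that $f_S>v$ on $\{f>2v\}$. Hence $f(y)\le2v$, and so $f(y)\le f_S(y)+2\delta v$. □

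Conversely, a sample that agrees with the mini-batch passes the test.

**Lemma 3.** *Let Assumptions 1 and 2 hold. There is $\delta_0>0$ such that $S$ passes at iteration $k$ whenever $\zeta_k\le\delta_0\|g_k\|^2$ and $\|\nabla f_S-\nabla f_{\mathcal N}\|\le\delta_0\|g_k\|$ on the segment $[x_k,\bar x_k]$.*

*Proof.* Choose $\delta_0$ with $(\eta-\delta_0)\alpha_{min}-\delta_0\ge c(1+\delta_0)^2$. By (2),

$$f_S(\bar x_k)-f_S(x_k)\le-(\eta-\delta_0)\alpha_k\|g_k\|^2+\zeta_k\le-c(1+\delta_0)^2\|g_k\|^2\le-c\|\nabla f_S(x_k)\|^2.\qquad\square$$

For a cycle, let $V^{max}$ be the largest value of $f$ at its starting point and its accepted points. Let $V^{end}$ be the value of $f$ at the start of the next cycle. The following bounds do not depend on the cycle length.

**Lemma 4.** *Let Assumptions 1 and 2 hold. There are $K\ge1$ and $\delta_1>0$ with the following property. Suppose that a cycle starts at level $j$ from a point $x$, and that $f(x)\le v$ and $\bar z_j\le\delta_1v$, where $v>0$ is determined by the past. Put $q=q_j(\delta_1\sqrt v)$. Then, conditionally on the past:*

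*(a) $V^{max}\le K(v+\|w_{\mathcal N}\|^2)$;*

*(b) if $f(x)=v$, then $\mathbb P(V^{end}>\theta v)\le(r+1)q+Ke^{-j/K}$;*

*(c) $\mathbb P(V^{max}>v)\le Kq^{r+1}+Ke^{-j/K}$.*

*Proof.* Let $\delta=\min\{\lambda/10,\delta_0/2\}$. Choose $\delta'\in(0,\delta]$ and an integer $T\ge1$ such that

$$\Big(\frac2{\alpha_{min}}+L\Big)\sqrt{\frac{12\delta'}{\lambda\mu}}\le\frac{\delta\sqrt\mu}2,\qquad(1-\lambda)^T\le\frac{\delta'}\lambda .$$

Set $\delta_1=\min\{\delta',\delta_0\mu,\delta'\sqrt\mu/2\}$.

(a) The minimizer $y_*$ of $f_{\mathcal N}$ satisfies $\|y_*\|\le\|w_{\mathcal N}\|/\mu$. Iterating (4) shows that every point $y$ of the cycle satisfies

$$\tfrac\mu2\|y-y_*\|^2\le\tfrac L2\|x-y_*\|^2+\bar z_j/\lambda.$$

The claim follows from $\|x\|^2\le2v/\mu$ and $f(y)\le\frac L2\|y\|^2$.

(b) Suppose that all $r+1$ samples of the first iteration are $(v,\delta)$-accurate. Lemma 2, applied to $\mathcal N$, puts the trial point in $\{f\le\theta v\}$, so the segment lies in $\{f\le v\}$. Moreover $\|g_k\|\ge(\sqrt2-\delta)\sqrt{\mu v}\ge\sqrt{\mu v}$. The step is therefore accepted by Lemma 3. By Lemma 2, all later points of the cycle also lie in $\{f\le\theta v\}$. Now use (5).

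(c) If $\mathcal N$ is $(v,\delta)$-accurate, then $V^{max}\le v$ by Lemma 2. This settles the case $r=0$. For $r\ge1$, Lemma 1 shows that, up to an event of probability $Ce^{-j/C}$, it suffices to consider

$$\|w_{\mathcal N}\|>\delta\sqrt{\mu v}/2.\tag{6}$$

Draw in advance the additional samples for the first $T+1$ iterations of the cycle. Suppose that each of these iterations has at least one $(v,\delta')$-accurate additional sample. By Lemma 2, the points $y_i$ reached after $i\le T+1$ accepted steps satisfy

$$f(y_i)\le\min\{v,\ (1-\lambda)^iv+5\delta'v/\lambda\}.$$

If all $T+1$ steps were accepted, then $y_T$ and $y_{T+1}$ would have norm at most $R=\sqrt{12\delta'v/(\lambda\mu)}$. This would give

$$\|w_{\mathcal N}\|\le\|\nabla f_{\mathcal N}(y_T)\|+LR\le(2/\alpha_{min}+L)R\le\delta\sqrt{\mu v}/2,$$

contrary to (6). So the cycle ends within these iterations, and $V^{max}\le v$.

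By independence and (5), the probability that (6) holds while one of these iterations has no accurate additional sample is at most $q(T+1)(q+Ce^{-j/C})^r$. □

We now show that rejections are frequent. The argument is a quantitative form of an idea in [4] and [1, Lemmas 1 and 2]: if rejections are unlikely along a path, then a single independent sample would accept the whole path.

**Lemma 5.** *Let Assumptions 1 and 2 hold, let $r\ge1$, and put $T_j=\lceil4\lambda^{-1}\log n_j\rceil$.*

*(a) Every level is left after finitely many iterations a.s.*

*(b) Let $j$ be sufficiently large. If iteration $k$ is at level $j$ and $f(x_k)\le n_j^2$, then the conditional probability that iterations $k,\dots,k+T_j-1$ are all accepted is at most $e^{-1/2}$.*

*Proof.* Let $p_i$ be the probability that one new additional sample fails at iteration $i$, given $x_i$ and $\bar x_i$. The step is accepted with probability $(1-p_i)^r\le e^{-p_i}$. Hence, from any starting iteration, the products

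$$\prod_i e^{p_i}\,\mathbf 1\{\text{iteration }i\text{ is accepted}\}\tag{7}$$

form a nonnegative supermartingale with initial value $1$.

(a) The supermartingale is a.s. bounded. Thus $\sum p_i<\infty$ on almost every path that stays at level $j$ forever. Fix such a path, and let $S$ be an independent sample of size $\tilde n_j$. By the Borel-Cantelli lemma, almost every $S$ passes all but finitely many tests along the path.

By (4) and $\zeta_i\to0$, the fixed sequence $x_i$ then converges to the minimizer of $f_S$, for almost every $S$. Its limit $y$ satisfies $\nabla f_S(y)=0$ a.s. Taking expectations gives $y=0$. Hence $w_S=0$ a.s., and so $w=0$ a.s., which contradicts Assumption 1.

(b) We first show that, for $S$ of size $n=\tilde n_j$ and $\varepsilon_j=o(n^{-1/2})$,

$$\sup_y\ \mathbb P(\|\nabla f_S(y)\|\le\varepsilon_j)\to0.\tag{8}$$

Since $w$ is centered and not a.s. zero, there are a unit vector $u$, a length $\ell>0$ and $Q<1$ such that $u^Tw$ gives mass at most $Q$ to each interval of length $3\ell$. For $\|y\|\le\ell/L$, the variable $u^T\nabla F(y,\xi)$ then gives mass at most $Q$ to each interval of length $\ell$.

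By the Kolmogorov-Rogozin inequality [17], a sum of $n$ independent copies of such a variable gives mass at most $C\Lambda/(\ell\sqrt{n(1-Q)})$ to any interval of length $\Lambda\ge\ell$. Take $\Lambda=\max\{\ell,2n\varepsilon_j\}=o(\sqrt n)$. For $\|y\|>\ell/L$, use instead $\|\nabla f_S(y)\|\ge\mu\ell/L-\|w_S\|$ and the law of large numbers. This proves (8).

Now fix a path on which the $T_j$ iterations are accepted. An independent sample $S$ passes all their tests with probability at least $1-\sum p_i$. If it does, and if $\|w_S\|\le1$, then (4) gives

$$\|\nabla f_S(x_{k+T_j})\|^2\le C(1-\lambda)^{T_j}n_j^2+2L\bar z_j/\lambda=o(1/n_j).$$

The bound is uniform over the paths. By (8) and the law of large numbers, $\sum p_i\ge1/2$ for large $j$. On every such path the product (7) is therefore at least $e^{1/2}$, and Markov's inequality finishes the proof. □

For a large fixed $j_1$, let $\mathcal H$ be the history up to the start of level $j_1$. Let $\nu_J$ be the number of cycles at levels $j_1,\dots,J$.

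We will twice use the following bound. Let $\Sigma_n$ be a sum of $n$ independent copies of $w$, let $\mathcal A$ be a Borel set, and put $\pi=\mathbb P(w\in\mathcal A)$. Considering the disjoint events on which exactly one summand lies in $\mathcal A$ gives

$$\mathbb P(\operatorname{dist}(\Sigma_n,\mathcal A)\le t)\ge n\pi\big(1-n\pi-\mathbb P(\|\Sigma_{n-1}\|>t)\big).\tag{9}$$

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $j_1$ be sufficiently large. Then a.s. $\mathbb E(\nu_J\mid\mathcal H)=O(J\log J)$. The bound improves to $O(J)$ if $r=0$, or if $G$ is regularly varying with index in $(-2,-1)$.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$. Take a small $\varepsilon>0$ and a nonincreasing sequence $v_j$ such that, for $j\ge j_1$ and both sample sizes at level $j$,

$$\mathbb E\|w_S\|\le\varepsilon\sqrt{v_j},\qquad\bar z_j\le\delta_1v_j,\qquad\log v_j\ge-C\log j.\tag{10}$$

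Let cycle $l$ start at $X_l$ at level $j_l$. Call it *low* if $f(X_l)\le v_{j_l}$ and *high* otherwise. Put $U_l=\log\max\{f(X_l),\theta v_{j_l}\}$ and $v=\max\{f(X_l),v_{j_l}\}$. Lemma 4(a) gives

$$U_{l+1}\le\log v+\log K+2\|w_{\mathcal N}\|/\sqrt v.$$

In a low cycle, the conditional mean of $U_{l+1}-U_l$ is therefore at most $\log(K/\theta)+2\varepsilon$. In a high cycle, Lemma 4(b) and Markov's inequality bound it by

$$\log\theta+\log(K/\theta)\big((r+1)\varepsilon/\delta_1+Ke^{-j_l/K}\big)+2\varepsilon\le\tfrac12\log\theta,$$

provided that $\varepsilon$ is small and $j_1$ is large. Sum these bounds until level $J$ is left, using a bounded stopping time and then monotone convergence. Since $U_l\ge\log(\theta v_{J+1})$ throughout, we obtain

$$\mathbb E(\nu_J\mid\mathcal H)\le C\,\mathbb E(\text{number of low cycles at levels }j_1,\dots,J\mid\mathcal H)+O(\log J).\tag{11}$$

*General tails.* The choice $v_j=1$ satisfies (10), by the law of large numbers in $L^1$. By Lemma 5(b), the level ends within $T_j$ iterations of the start of any low cycle with conditional probability at least $1-e^{-1/2}$. So level $j$ contains on average at most $T_j/(1-e^{-1/2})$ low cycles, and (11) gives the first claim.

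*Regularly varying tails.* Here $G$ has index $-\tau$ with $1<\tau<2$. Let $t_n=\inf\{t:G(t)\le1/n\}$. This sequence is regularly varying with index $1/\tau$, and $nG(Bt_n)\to B^{-\tau}$ for each $B>0$. By truncation and Karamata's theorem [18],

$$\mathbb E\|\Sigma_n\|\le2n\,\mathbb E(\|w\|;\|w\|>t_n)+\big(n\,\mathbb E(\|w\|^2;\|w\|\le t_n)\big)^{1/2}\le Ct_n.$$

Take $v_j=A\sup_{i\ge j}(t_{n_i}/n_i)^2$, which is asymptotic to $A(t_{n_j}/n_j)^2$. Then $n_jv_j\to\infty$, and (10) holds for large $A$.

Consider the first iteration $k$ of a low cycle. With probability at least $1/2$ we have $\|w_{\mathcal N}\|\le2\varepsilon\sqrt{v_j}$, and then $\|\bar x_k-x_k\|\le C\sqrt{v_j}$. If $S$ passes, convexity gives

$$c\|\nabla f_S(x_k)\|^2\le\|\nabla f_S(x_k)\|\,\|\bar x_k-x_k\|+\bar z_j.$$

Hence $\|w_S\|\le C't_n/n$, where $n=\tilde n_j$ and $C'$ is a constant.

Apply (9) with $\mathcal A=\{y:\|y\|>Bt_n\}$ and $t=Bt_n/2$, for a large fixed $B>2C'$. It shows that $\|w_S\|>C't_n/n$ with probability at least $B^{-\tau}/2$ for large $j$. Each low cycle thus ends the level with probability at least $B^{-\tau}/4$, and (11) gives the second claim. □

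## 4 Convergence analysis

Let $M$ be the minimum of $r+1$ independent copies of $\|w\|$, so that $\mathbb P(M>t)=G(t)^{r+1}$. Markov's inequality, applied to $\|w\|$ and to $M$, gives

$$\mathbb EM^b<\infty\ \text{ for }0<b<(r+1)\tau,\qquad\mathbb EM^b=\infty\ \text{ for }b>(r+1)\tau.\tag{12}$$

For $\rho<1/2$ put

$$b(\rho)=\frac{(r+1)\tau_c}{1-\rho}=\frac{r+1+1/a}{1-\rho}.$$

We need a standard estimate of Fuk-Nagaev type [19], which we prove for completeness.

**Lemma 7.** *Let Assumption 1 hold and let $\rho<\min\{1/2,\,1-1/\tau\}$. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that*

$$\mathbb P(\|\Sigma_n\|>\varepsilon n^{1-\rho})\le nG(\varepsilon'n^{1-\rho})+O(n^{-2}).$$

*Moreover, $nG(\varepsilon'n^{1-\rho})\to0$ for every $\varepsilon'>0$.*

*Proof.* There is $p\in[1,2]$ with $\mathbb E\|w\|^p<\infty$ and $p(1-\rho)>1$; for $\rho<0$ take $p=1$. This gives the last claim.

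Replace by zero each summand of norm greater than $y=\varepsilon'n^{1-\rho}$. This changes the sum with probability at most $nG(y)$. The truncated sum has mean $O(ny^{1-p})=o(n^{1-\rho})$, and each of its coordinates has variance $V=O(ny^{2-p})$.

By Bennett's inequality, a centered coordinate exceeds $u=\varepsilon n^{1-\rho}/(2\sqrt d)$ in absolute value with probability at most $2(eV/(2uy))^{u/(2y)}$. The base is $O(n^{1-p(1-\rho)})$. The exponent is a constant, which is as large as we wish when $\varepsilon'$ is small. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho<1/2$. If $\mathbb E[M^{b(\rho)}\log(e+M)]<\infty$, then $N_k^\rho\|x_k-x_*\|\to0$ a.s. The logarithm may be omitted if $r=0$, or if $G$ is regularly varying with index in $(-2,-1)$.*

*Proof.* By (12), $\tau\ge\tau_c/(1-\rho)$, so Lemma 7 applies. Fix $\varepsilon>0$ and put $s_j=\varepsilon j^{-a\rho}$. For large $j$ we have $\bar z_j\le\delta_1s_j^2$.

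Apply Lemma 4(c) to cycle $l$ with $v=\max\{f(X_l),s_{j_l}^2\}$. Group the cycles according to $2^i\le j_l<2^{i+1}$, and put $R_i=2^{ia(1-\rho)}$. By Lemmas 6 and 7, the conditional probabilities of $\{V^{max}>v\}$ have a sum whose expectation given $\mathcal H$ is at most a finite random multiple of

$$1+\sum_i i\,2^i\big(2^{ia}G(R_i/C)\big)^{r+1}=1+\sum_i i\,R_i^{b(\rho)}\,\mathbb P(M>R_i/C).$$

This is finite by hypothesis. In the two special cases, Lemma 6 removes the factor $i$, so $\mathbb EM^{b(\rho)}<\infty$ suffices. The conditional Borel-Cantelli lemma shows that a.s. all but finitely many cycles satisfy

$$V^{max}\le\max\{f(X_l),s_{j_l}^2\}.\tag{13}$$

Let $Z_j$ be the first point of level $j$, and put $\Psi_j=\max\{1,f(Z_j)/s_j^2\}$. Call level $j$ *effective* if $\Psi_j=1$ or if its first cycle has $V^{end}\le\theta f(Z_j)$. By Lemmas 4(b) and 7, a large level is effective with conditional probability at least $1/2$. Since $\sum2^{-\sqrt j}<\infty$, a.s. the block of levels $j,\dots,j+\lfloor\sqrt j\rfloor$ contains an effective one for every large $j$.

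By (13), for large $j$ the points of level $j$ and the point $Z_{j+1}$ satisfy $f\le\Psi_js_j^2$. Hence

$$\Psi_{j+1}\le(1+C/j)\Psi_j,$$

and, when level $j$ is effective,

$$\Psi_{j+1}\le(1+C/j)\max\{1,\theta\Psi_j\}.$$

Over one block, the factors $1+C/j$ multiply to $1+o(1)$. A block therefore takes $\Psi$ to at most $(1+o(1))\max\{1,\theta\Psi\}$, and so $\Psi_j\to1$. Thus $f(x_k)\le2s_j^2$ at all sufficiently large levels $j$. Letting $\varepsilon\to0$ along a sequence proves the theorem. □

For the converse, we show that matching outliers occur infinitely often and are accepted.

**Theorem 2.** *Let Assumptions 1 and 2 hold. If $\rho=1/2$, or if $\rho<1/2$ and $\mathbb EM^{b(\rho)}=\infty$, then*

$$\limsup_{k\to\infty}N_k^\rho\|x_k-x_*\|=\infty\qquad\text{a.s.}$$

*Proof.* The conclusion for one value of $\rho$ implies it for all larger values. By (12), we may therefore decrease $\rho$ if necessary and assume one of the following:

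(i) $\rho<\min\{1/2,\,1-1/\tau\}$ and $\mathbb EM^{b(\rho)}=\infty$;

(ii) $\rho=1/2$ and $\tau>2$.

Fix $H\ge1$ and

$$\delta=\min\Big\{\frac{\delta_0}8,\ \frac{\alpha_{min}}4,\ \frac1{2(1+L)}\Big\}.$$

Below we choose deterministic vectors $u_j$ with $\|u_j\|\ge Hn_j^{-\rho}$. Let $E_j$ be the event that all $r+1$ samples $S$ of the first iteration of level $j$ satisfy

$$\|w_S-u_j\|\le\delta\|u_j\|,\qquad\|e_S\|\le\delta\|u_j\|\ \text{ on }\mathcal B\big(0,(1+2\gamma_{max})\|u_j\|\big).\tag{14}$$

Every level is reached a.s., by Lemma 5(a) when $r\ge1$. These samples are new, so the events $E_j$ are independent.

Suppose that $E_j$ occurs for a large $j$, and let $k$ be the first iteration of that level. Assume that $\|x_k\|\le\delta\|u_j\|$. Then $\frac12\|u_j\|\le\|g_k\|\le2\|u_j\|$, and the segment $[x_k,\bar x_k]$ lies in the ball in (14). On this ball,

$$\|\nabla f_S-\nabla f_{\mathcal N}\|\le4\delta\|u_j\|\le\delta_0\|g_k\|.$$

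Also $\zeta_k\le\delta_0\|g_k\|^2$, because $\rho\le1/2$ and $\bar z_j=o(1/n_j)$. By Lemma 3 the step is accepted, and $\|x_{k+1}\|\ge(\alpha_{min}/2-\delta)\|u_j\|\ge\delta\|u_j\|$. Whatever the value of $x_k$, we conclude that

$$\max\{\|x_k\|,\|x_{k+1}\|\}\ge\delta Hn_j^{-\rho}.$$

As $H$ is arbitrary, it remains to prove $\sum\mathbb P(E_j)=\infty$. By Lemma 1, the second condition in (14) fails with summable probability, so we need only consider the first.

In case (ii), take $u_j=Hn_j^{-1/2}u$, where $u$ is a unit vector in the range of the covariance matrix of $w$. The central limit theorem gives $\liminf\mathbb P(E_j)>0$.

In case (i), put $P_i=\mathbb P(2^i<\|w\|\le2^{i+1})$. Cover the shell $\{1<\|y\|\le2\}$ by finitely many balls of radius $\delta/4$ centered in the shell, and let $I$ be their number. Let $t=2^{i(j)}$ be the least power of two that is at least $Hn_j^{1-\rho}$. For one of the centers $y$, the set $\mathcal A=\mathcal B(ty,\delta t/4)$ satisfies $\mathbb P(w\in\mathcal A)\ge P_{i(j)}/I$. Take $u_j=ty/n_j$.

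By (9) and Lemma 7, for $n\in\{n_j,\tilde n_j\}$,

$$\mathbb P(\|\Sigma_n-ty\|\le\delta t/2)\ge(1-o(1))\,nP_{i(j)}/I.$$

Since $\tilde n_j/n_j\to1$, this event implies the first condition in (14) for large $j$.

The number of levels with $i(j)=i$ is of exact order $2^{i/(a(1-\rho))}$, and for these levels $n_j$ is of exact order $2^{i/(1-\rho)}$. With $b=b(\rho)$, it therefore suffices to show that

$$\sum_{i\ge0}2^{ib}P_i^{r+1}=\infty.$$

We have $G(2^i)=\sum_{h\ge0}P_{i+h}$, so Minkowski's inequality gives

$$\Big(\sum_{i\ge0}2^{ib}G(2^i)^{r+1}\Big)^{\frac1{r+1}}\le\Big(\sum_{h\ge0}2^{-\frac{hb}{r+1}}\Big)\Big(\sum_{i\ge0}2^{ib}P_i^{r+1}\Big)^{\frac1{r+1}}.$$

The left side is infinite because $\mathbb EM^b=\infty$. □

The two theorems determine the exponent for every noise distribution allowed by Assumption 1.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Then a.s.*

$$\limsup_{k\to\infty}\frac{\log\|x_k-x_*\|}{\log N_k}=\max\Big\{\frac{\tau_c}\tau-1,\ -\frac12\Big\}.$$

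*In particular, the iterates converge to $x_*$ a.s. if $\tau>\tau_c$, and they are a.s. unbounded if $\tau<\tau_c$. If $r\ge1$, then also $\log N_k/\log k\to a$ a.s.*

*Proof.* The formula follows from (12) and Theorems 1 and 2.

For $r\ge1$ we have $\tau_c\le3/2$, so the formula gives $f(x_k)\le N_k^2$ for all large $k$. By Lemma 5(b), the probability that a large level $j$ has more than $T_j\lceil4\log j\rceil$ iterations, all with $f\le n_j^2$, is at most $j^{-2}$. Hence a.s. level $j$ has $O(\log^2j)$ iterations. An iteration $k$ at level $j$ thus satisfies $j\le k=O(j\log^2j)$, which proves the last claim. □

For regularly varying tails, the critical case $\tau=\tau_c$ is settled as well.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and suppose that $G$ is regularly varying or that $r=0$. If $\mathbb EM^{r+1+1/a}<\infty$, then $x_k\to x_*$ a.s. Otherwise the iterates are a.s. unbounded.*

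*Proof.* Take $\rho=0$. The second claim is Theorem 2. For the first, (12) gives $\tau\ge\tau_c$, and the case $\tau>\tau_c$ is covered by Corollary 1. If $\tau=\tau_c$, then either $r=0$, or $G$ is regularly varying with index $-\tau_c\in[-3/2,-1)$. In both cases Theorem 1 applies without the logarithm. □

For $a=1$ and $r=0$, the criterion is $\mathbb E\|w\|^2<\infty$, as in the Hsu-Robbins-Erdős theorem. For LSNM-BB-G with unit increments and regularly varying tails, it is

$$\mathbb E\min\{\|w\|,\|w'\|\}^3<\infty,$$

where $w'$ is an independent copy of $w$.

## 5 An example

Consider ridge regression with features $\phi$ and response $y$:

$$F(x,(\phi,y))=\tfrac12(\phi^Tx)^2-y\,\phi^Tx+\tfrac\mu2\|x\|^2.$$

The usual term $y^2/2$ affects no step and has been dropped. Suppose that $\|\phi\|=1$ and that $y$ is integrable and unbounded. Assumption 1 holds, and $\|w\|$ differs from $|y|$ by a bounded amount. Let Assumption 2 hold with unit increments.

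If $\mathbb P(|y|>t)\sim t^{-7/4}$, then the iterates of the method without the test are a.s. unbounded. Those of LSNM-BB-G converge, with exact exponent $-1/7$.

If $\mathbb P(|y|>t)\sim t^{-3/2}(\log t)^{-s}$, then LSNM-BB-G converges exactly when $s>1/2$. For $1/2<s\le1$ it converges although the moment of order $3/2$ is infinite.

If $\mathbb P(|y|>t)\sim t^{-7/5}$, then the iterates of LSNM-BB-G are a.s. unbounded. A second additional sample restores convergence, since $7/5>4/3$.

## 6 Conclusions

For uniformly smooth and strongly convex losses and linear sample growth, the additional sample lowers the critical moment for almost sure convergence from $2$ to $3/2$. With $r$ additional samples the critical moment is $1+1/(r+1)$. These values and the exact convergence exponent do not depend on the spectral rule, the cycle lengths or the dimension.

Two questions remain open. For tails that are not regularly varying, our sufficient and necessary conditions differ by a logarithm, and we have not determined whether this gap is real. Also, the common Lipschitz constant allows heavy-tailed responses but excludes heavy-tailed features, for which the threshold may be different.
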